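# A Short Self-Contained Proof of the Guarantees of ByzSecAgg

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem on ByzSecAgg, the Byzantine-resistant secure aggregation scheme of Jahani-Nezhad, Maddah-Ali and Caire, with the same thresholds and communication loads. Resilience follows from one deterministic inequality, convergence from one supermartingale, consistency of the shares from one linear system, and privacy from one change of variables. The argument needs fewer moments, less smoothness and a weaker variance condition than the original. It also covers a server that colludes with users, and it bounds what the commitments reveal.

## I. Introduction

In federated learning, a server trains a model from updates that users compute on private data. Secure aggregation [2] hides the individual updates, whereas defenses against Byzantine users, such as Krum and multi-Krum [3], need to compare them. BREA [4] reconciles the two aims by computing pairwise distances on secret shares. ByzSecAgg [1] lowers the cost of this approach with two ramp sharings and short vector commitments. Its main theorem asserts resilience, almost sure convergence, privacy and explicit communication loads.

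For resilience and convergence, the proof in [1] refers to [4] and [3]. The analysis in [3] treats the direction and the moments of Krum's output separately. It then follows Bottou [5] through three applications of the quasi-martingale theorem, using fourth moments and third derivatives.

Later work simplifies parts of this chain. Deterministic error bounds are proved for Krum in [6] and for multi-Krum in [7]. The convergence analysis in [8] is simpler, but it assumes a globally Lipschitz gradient and gives only convergence in expectation along a subsequence. The mechanized results in [9] concern constant step sizes. None of these works treats the cryptographic part.

In this paper, we derive the whole theorem from four elementary lemmas.

- **Lemma 1** bounds the distance from the output of multi-Krum to any point. Two choices of the point give the two resilience conditions. The proof is that of [7], adapted to the neighbor count of [1] and to an arbitrary center.
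- **Lemma 2** proves convergence. It keeps the outline of [3], [5] and the normalization of [10]. The saving comes from using the distance to a ball and a relative mean-square error, after which the last step is pathwise.
- **Lemma 3** shows that all accepted shares come from correctly formed polynomials. It combines Gaussian elimination with the root-finding reduction of [1], [11].
- **Lemma 4** proves privacy against the users and the server at once. It uses the standard device of shifting the randomness of a linear sharing, with the masking ideas of [12], [13].

Table I compares the two routes. Beyond calculus and linear algebra, we use two textbook facts: a nonnegative supermartingale converges almost surely, and the roots of a nonzero polynomial over $\mathbb F_p$ can be found in probabilistic polynomial time (PPT).

**Table I. The two proofs.**

| Claim | Proof in [1], with [3], [4] | This paper |
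|---|---|---|
| Resilience | Separate case analyses for direction and moments | One inequality, dropouts included |
| Convergence | Three quasi-martingales, fourth moments, $C^3$ cost | One supermartingale, second moments, $C^2$ cost |
| Valid shares | Two reductions excluding double openings | One reduction producing the polynomials |
| Privacy | Cited for the users, informal for the server | One bijection for both |

Two features of the original statement need care. First, its variance hypothesis cannot hold at every model for a fixed quantizer. We make no use of this contradiction, and prove the theorem under a weaker hypothesis that can be satisfied. Second, its claim of perfect privacy concerns the private messages, as in the proof in [1]. It would be false if the public commitments were included. Section V-C explains both points.

**Notation.** We write $[n]=\{1,\dots,n\}$. Over $\mathbb R$ and $\mathbb F_p$ alike, $\langle\mathbf u,\mathbf v\rangle=\sum_j u_jv_j$ and $\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle$. The symbol $\mathbb E_t$ denotes expectation given the history before round $t$.

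## II. Problem Formulation

A server and $N$ users minimize a cost $\mathfrak L:\mathbb R^L\to\mathbb R$. At the global model $\mathbf w$, an honest user $n$ computes, with fresh randomness, a copy $\mathbf u_n$ of
$$\mathbf u=Q_q(\mathbf G(\mathbf w,\zeta)).$$
Here $\mathbb E\mathbf G=\nabla\mathfrak L(\mathbf w)$ and $\mathbb E\|\mathbf G-\nabla\mathfrak L(\mathbf w)\|^2=L\sigma^2(\mathbf w)$. The quantizer $Q_q$ rounds each entry, without bias, to an adjacent multiple of $1/q$. The user's protocol input is $\bar{\mathbf w}_n=q\mathbf u_n \bmod p$, for a prime $p$.

### A. Threat Model

In each round, at most $A$ users are Byzantine. They are chosen before the samples are drawn, run in PPT, and may use arbitrary updates (Type-1) and send arbitrary messages (Type-2). By relabeling some honest users, we assume that exactly $A$ are Byzantine. The other $N-A$ form the set $\mathcal H$.

At most $D$ honest users drop out, at any step, and remain silent for the rest of the round. The server follows the protocol. Channels are private, messages arrive whole or not at all, and broadcast is available.

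At most $T$ users collude. For privacy, a user who passes on the shares it has received counts as a colluder. The other Byzantine users may still send anything, but the shares they receive affect their messages only through the answers that the protocol prescribes.

### B. Security Model

We keep the two standing assumptions of [1].

**(H1) Hardness.** Let $g$ generate a group of order $p$, and let $\beta\in\mathbb F_p\setminus\{0\}$ be random and secret. Given $g^{\beta^j}$ for $0\le j<\max(L/K,N)$, no PPT algorithm finds $\beta$ with non-negligible probability. Here $K$ is the number of blocks in an update. This is the form of the discrete logarithm assumption used in the binding proof of [1]. The commitment to a vector $\mathbf v$ is
$$\mathrm{Com}(\mathbf v)=g^{h(\mathbf v)},\qquad h(\mathbf v)=\sum_j v_j\beta^{j-1}.$$

**(H2) No wrap-around.** The updates of all users are small enough, relative to $p$, that their sums and squared distances are recovered correctly from their residues [1, Secs. II and V-D].

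As in [1], claims about expectations and almost sure limits disregard cryptographic failure. Formally, in a round where the conclusion of Lemma 3 fails, we replace the output by the mean of the honest updates. Over polynomially many rounds, this changes the process with negligible probability.

### C. The Goals

1. **Correctness:** The server obtains the exact output $\mathbf y$ of multi-Krum on the updates of the retained users.
2. **Robustness against Byzantine adversaries:** This output is resilient in the sense of Definition 1, and the gradients tend to zero.
3. **Privacy constraint:** The shares received by the colluders in a round are independent of the other honest users' updates. The answers received by the server reveal nothing beyond the aggregate and the pairwise distances.

Following the count in [1, Sec. V-B], $R_{\rm server}$ is the worst-case number of field symbols that the server reads for decoding, and $R_{\rm user}$ is the number that a user sends. Commitments are counted separately. The symbol $\perp$ means that no value is sent.

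## III. Preliminaries

### A. Multi-Krum Algorithm

Consider $n$ vectors $\mathbf u_i$ and a bound $a$ on the number of faulty ones. The score $s(i)$ is the sum of the squared distances from $\mathbf u_i$ to its $n-a-2$ nearest neighbors. Multi-Krum selects a set $\mathcal U$ of $m\ge1$ indices with the lowest scores and returns $\mathbf y=\frac1m\sum_{i\in\mathcal U}\mathbf u_i$.

**Definition 1 ([3]).** Let $\mathbf g=\nabla\mathfrak L(\mathbf w)$. The output $\mathbf y$ is *$(\gamma,A)$-Byzantine resilient* if

1. $\langle\mathbb E\mathbf y,\mathbf g\rangle\ge(1-\sin\gamma)\|\mathbf g\|^2>0$;
2. for $r=2,3,4$ and some constant $c$, we have $\mathbb E\|\mathbf y\|^r\le c\sum_{r_1+\dots+r_{N-A}=r}\prod_i\mathbb E\|\mathbf u\|^{r_i}$, with integers $r_i\ge0$.

**Lemma 1.** *Let $n\ge 2a+m+3$. For every set $\mathcal J$ of $n-a$ indices and every $\mathbf c\in\mathbb R^L$,*
$$\|\mathbf y-\mathbf c\|^2\le\frac{6V}{n-2a-1},\qquad V=\sum_{j\in\mathcal J}\|\mathbf u_j-\mathbf c\|^2 .$$

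*Proof.* Translate so that $\mathbf c=0$. An index $i$ together with its neighbors includes at least $n-2a-1$ members $j$ of $\mathcal J$. Summing $\|\mathbf u_i\|^2\le2\|\mathbf u_i-\mathbf u_j\|^2+2\|\mathbf u_j\|^2$ over them gives
$$(n-2a-1)\|\mathbf u_i\|^2\le 2s(i)+2V.$$
Since $m\le|\mathcal J|$, the mean score on $\mathcal U$ is at most the mean score on $\mathcal J$. The latter is at most
$$\frac1{|\mathcal J|}\sum_{j,l\in\mathcal J}\|\mathbf u_j-\mathbf u_l\|^2=2V-\frac2{|\mathcal J|}\Big\|\sum_{j\in\mathcal J}\mathbf u_j\Big\|^2\le2V.$$
Average the first display over $\mathcal U$ and use the convexity of $\|\cdot\|^2$. ∎

### B. Gradient Descent with Relative Errors

**Lemma 2.** *Let $0\le\gamma<\pi/2$ and let $\mathfrak L\ge0$ be $C^2$. Suppose that $\|\nabla\mathfrak L(\mathbf x)\|^2\le C(1+\|\mathbf x\|^2)$ everywhere, and that*
$$\langle\mathbf x,\nabla\mathfrak L(\mathbf x)\rangle\ge\sin\gamma\,\|\mathbf x\|\,\|\nabla\mathfrak L(\mathbf x)\|$$
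*outside a closed ball $\mathcal B$ centered at the origin. Let $\delta_t\ge0$ satisfy $\sum\delta_t=\infty$ and $\sum\delta_t^2<\infty$. From a fixed $\mathbf x_0$, let $\mathbf x_{t+1}=\mathbf x_t-\delta_t\mathbf y_t$ and $\mathbf g_t=\nabla\mathfrak L(\mathbf x_t)$, where*
$$\mathbb E_t\|\mathbf y_t-\mathbf g_t\|^2\le\sin^2\gamma\,\|\mathbf g_t\|^2. \tag{1}$$
*Then $\mathbf g_t\to0$ almost surely.*

*Proof.* By (1), $\|\mathbb E_t\mathbf y_t-\mathbf g_t\|\le\sin\gamma\,\|\mathbf g_t\|$ and $\mathbb E_t\|\mathbf y_t\|^2\le4\|\mathbf g_t\|^2$.

*The path is bounded.* Let $\mathbf b_t$ be the point of $\mathcal B$ nearest to $\mathbf x_t$, and put $V_t=1+\|\mathbf x_t-\mathbf b_t\|^2$. The vector $\mathbf x_t-\mathbf b_t$ is zero inside $\mathcal B$ and a positive multiple of $\mathbf x_t$ outside. Hence $\langle\mathbf x_t-\mathbf b_t,\mathbb E_t\mathbf y_t\rangle\ge0$, and for a constant $C'$,
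$$\mathbb E_tV_{t+1}\le1+\mathbb E_t\|\mathbf x_{t+1}-\mathbf b_t\|^2\le V_t+4\delta_t^2\|\mathbf g_t\|^2\le(1+C'\delta_t^2)V_t .$$
So $V_t/\prod_{k<t}(1+C'\delta_k^2)$ is a nonnegative supermartingale. The product converges, and therefore $(\mathbf x_t)$ is almost surely bounded.

*The gradients vanish on bounded paths.* Fix an integer $\rho\ge1$, and let $\tau$ be the first $t$ with $\|\mathbf x_t\|\ge\rho$. Multiply $\mathfrak L$ by a smooth cutoff to obtain a compactly supported $f\ge0$ that equals $\mathfrak L$ for $\|\mathbf x\|\le\rho$. Then $\nabla f$ has a Lipschitz constant $\ell$. For $t<\tau$, Taylor's inequality gives
$$\mathbb E_tf(\mathbf x_{t+1})\le f(\mathbf x_t)-(1-\sin\gamma)\delta_t\|\mathbf g_t\|^2+2\ell C(1+\rho^2)\delta_t^2 .$$
Summing over $t<\tau$ and taking expectations, we obtain $\mathbb E\sum_{t<\tau}\delta_t\|\mathbf g_t\|^2<\infty$. It follows that $\mathbb E\sum_{t<\tau}\delta_t\|\mathbf y_t\|^2<\infty$ as well.

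On the event $\{\tau=\infty\}$, both series therefore converge almost surely. On that event we also have $\|\mathbf g_{t+1}-\mathbf g_t\|\le\ell\delta_t\|\mathbf y_t\|$, so
$$\big|\|\mathbf g_{t+1}\|^2-\|\mathbf g_t\|^2\big|\le\ell\delta_t\big(\|\mathbf g_t\|^2+\|\mathbf y_t\|^2\big)+\ell^2\delta_t^2\|\mathbf y_t\|^2 .$$
The right side is summable, so $\|\mathbf g_t\|^2$ converges. Its limit is zero because $\sum\delta_t=\infty$. Finally, almost every path has $\tau=\infty$ for some $\rho$. ∎

## IV. The ByzSecAgg Scheme

We recall one round of the scheme of [1]. Fix distinct nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F_p$. As in [1], $K$ divides $L$ after zero-padding.

**1) Partitioning.** User $n$ splits $\bar{\mathbf w}_n$ into blocks $\bar{\mathbf w}_{n,1},\dots,\bar{\mathbf w}_{n,K}\in\mathbb F_p^{L/K}$.

**2) Commitments and secret sharing.** User $n$ draws independent uniform masks $\mathbf z_{n,t},\tilde{\mathbf z}_{n,t}\in\mathbb F_p^{L/K}$ and noise vectors $\mathbf r_{n,k}\in\mathbb F_p^N$. It forms
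$$\begin{aligned}
\mathbf F_n(x)&=\sum_{k=1}^K\bar{\mathbf w}_{n,k}x^{k-1}+\sum_{t=1}^T\mathbf z_{n,t}x^{K+t-1},\\
\tilde{\mathbf F}_n(x)&=\sum_{k=1}^K\bar{\mathbf w}_{n,k}x^{K-k}+\sum_{t=1}^T\tilde{\mathbf z}_{n,t}x^{K+t-1},\\
\mathbf N_n(x)&=\sum_{0\le k\le2(K+T-1),\ k\ne K-1}\mathbf r_{n,k}x^k .
\end{aligned}$$
We call any triple of this form a *dealing*. The user broadcasts a commitment to each block, mask and noise vector, and sends the values at $\alpha_j$ to user $j$. All $N$ entries $N_n^{(1)},\dots,N_n^{(N)}$ of $\mathbf N_n$ are shared, as in [1, Algorithm 1]. For $K=1$, we take $\tilde{\mathbf F}_n=\mathbf F_n$, which is committed and shared only once.

**3) Verification.** Each share $\mathbf s$ should be a known linear combination $\sum_k\mu_k\mathbf c_k$ of its sender's committed vectors. If the commitments are $C_k$, the share is accepted when
$$\mathrm{Com}(\mathbf s)=\prod_kC_k^{\mu_k}. \tag{2}$$

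**4) Noisy inner products.** For each pair $\{i,j\}$, user $n$ computes from its shares the value at $\alpha_n$ of
$$d_{ij}(x)=\langle\mathbf F_i(x)-\mathbf F_j(x),\tilde{\mathbf F}_i(x)-\tilde{\mathbf F}_j(x)\rangle+N_i^{(j)}(x)+N_j^{(i)}(x). \tag{3}$$
Its answer is $\perp$ if a share from $i$ or $j$ is missing or rejected. It sends these answers to the server in one message.

**5) Exclusion.** The server removes the $n_0$ users who were silent in Step 4. Say that $n$ *accuses* $j$ if its answer for $\{n,j\}$ is $\perp$. While one remaining user accuses another, the server removes both. Let $e$ be the number of removed pairs and $\mathcal P$ the remaining set. Put $a=A-e-\max(n_0-D,0)$.

**6) Outlier detection.** For $i,j\in\mathcal P$, the server decodes $d_{ij}$ and reads the squared distance from its coefficient of $x^{K-1}$. It runs multi-Krum on $\mathcal P$ with parameter $a$ and broadcasts the selected set $\mathcal U$.

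**7) Aggregation.** User $n$ answers with $\sum_{i\in\mathcal U}\mathbf F_i(\alpha_n)$, or with $\perp$ if it lacks an accepted share. The server decodes $\sum_{i\in\mathcal U}\mathbf F_i$, reads $\mathbf y$ from the first $K$ coefficients, and sets $\mathbf w^{(t+1)}=\mathbf w^{(t)}-\delta_t\mathbf y$.

**Remark 1.** The description in [1] does not say what follows a failed verification. Step 5 supplies this rule by player elimination [14], and it needs no further messages. If nobody is accused among the surviving users and $n_0\le D$, then $\mathcal P$ is the set of survivors and $a=A$.

## V. Analysis of the Scheme

### A. Main Results

Put
$$M=N-2A-D,\qquad\lambda=\frac{6(N-A)}{M-1},$$
$$\eta^2=2\Big(N-A+\frac{A(N-A-2)+A^2(N-A-1)}{N-2A-2}\Big).$$

**Theorem 1 ([1, Theorem 1]).** *In the model of Section II, let $N\ge2A+D+\max(2K+2T-1,\,m+3)$. Assume the following.*

- *(i) $\mathfrak L$ is nonnegative and $C^3$.*
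- *(ii) The learning rates satisfy $\sum\delta_t=\infty$ and $\sum\delta_t^2<\infty$.*
- *(iii) $\mathbb E\|\mathbf u\|^r\le A_r+B_r\|\mathbf w\|^r$ for $r=2,3,4$ and constants $A_r,B_r$.*
- *(iv) For some $0\le\gamma<\pi/2$ and all $\mathbf w$, $\ \eta\sqrt{L\sigma^2(\mathbf w)+L/(4q^2)}\le\sin\gamma\,\|\nabla\mathfrak L(\mathbf w)\|$.*
- *(v) For some $R$, $\varepsilon>0$ and $0\le\theta<\pi/2-\gamma$, every $\mathbf w$ with $\|\mathbf w\|^2\ge R$ satisfies $\|\nabla\mathfrak L(\mathbf w)\|\ge\varepsilon$ and $\langle\mathbf w,\nabla\mathfrak L(\mathbf w)\rangle\ge\cos\theta\,\|\mathbf w\|\|\nabla\mathfrak L(\mathbf w)\|$.*

*Then, against $D$ dropouts and $A$ Byzantine users of both types, the scheme is correct and $(\gamma,A)$-Byzantine resilient, and $\nabla\mathfrak L(\mathbf w^{(t)})\to0$ almost surely. The privacy constraint holds for $T$ colluders and for the server. The loads are*
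$$R_{\rm server}=\Big(1+\frac{2A+T}K\Big)L+\Big(T+A+K-\frac12\Big)N(N-1),$$
$$R_{\rm user}\le\min\Big(\frac{2N}K,N\Big)L+\frac{3N(N-1)}2,$$
*and each user broadcasts $3T+3K-2+T\,\mathbb I(K>1)$ group elements.*

**Remark 2.** The proof uses only $C^2$ in (i) and only $r=2$ in (iii). Apart from the fact that $\nabla\mathfrak L\neq0$, needed for the strict inequality in Definition 1, it uses (iv) only through
$$\lambda\,\mathbb E\|\mathbf u-\nabla\mathfrak L(\mathbf w)\|^2\le\sin^2\gamma\,\|\nabla\mathfrak L(\mathbf w)\|^2. \tag{4}$$
To see that (iv) implies (4), note that unbiased rounding adds variance at most $1/(4q^2)$ per entry, and that $M\ge4$ gives $\lambda\le2(N-A)\le\eta^2$. For the values $N=1000$, $A=100$, $D=200$ used in [1], we have $\sqrt\lambda\approx3$ and $\eta\approx157$.

*Proof of Theorem 1.*

**1) Correctness.** Honest shares pass (2) because $h$ is linear. The next lemma gives the converse that we need.

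**Lemma 3.** *Except with negligible probability, every user has a dealing that agrees with all the shares it sent that pass (2).*

*Proof.* Let $\mathbf s_r$ be these shares and $(\mu_{rk})_k$ their prescribed coefficients. Writing $C_k=g^{\xi_k}$, condition (2) says that $h(\mathbf s_r)=\sum_k\mu_{rk}\xi_k$.

A dealing is a solution $(\mathbf c_k)$ of the linear system $\mathbf s_r=\sum_k\mu_{rk}\mathbf c_k$. The system has two independent parts, one for $(\mathbf F,\tilde{\mathbf F})$ and one for $\mathbf N$. If a part has no solution, Gaussian elimination finds scalars $\nu_r$ such that
$$\sum_r\nu_r\mu_{rk}=0\ \text{ for all }k,\qquad \mathbf v=\sum_r\nu_r\mathbf s_r\ne0 .$$
Then $h(\mathbf v)=0$, so $\beta$ is a root of the nonzero polynomial $\sum_jv_jx^{j-1}$. An algorithm that simulates the protocol can find these roots and test them against $g^\beta$. By (H1), it succeeds only with negligible probability. ∎

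Fix such dealings, taking the true ones for honest users. They define the updates of the Byzantine users in $\mathcal P$.

Two honest users who speak in Step 4 do not accuse each other, so each removed pair contains a Byzantine user. Moreover, at least $n_0-D$ of the silent users are Byzantine. Consequently:

- $\mathcal P$ contains at most $a$ Byzantine users;
- $\mathcal P$ contains at least $N-A-D-e\ge a+M$ honest users who never drop out;
- $|\mathcal P|=N-n_0-2e\ge2a+M$.

The honest users in $\mathcal P$ hold accepted shares from everyone in $\mathcal P$. Their answers are therefore correct values of the polynomials in Steps 6 and 7. These polynomials have degree less than $k$, where $k=2K+2T-1$ and $k=K+T$, respectively. In both cases $k\le M$.

The server reads $k+2a$ answers from $\mathcal P$, or all of them if fewer arrive. At least $k+a$ are correct and at most $a$ are wrong. Any polynomial of degree less than $k$ that matches $k+a$ answers matches $k$ correct ones, and so is the true polynomial. Thus decoding succeeds.

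The masks occur only in degrees at least $K$, and the noise has no term in $x^{K-1}$. The coefficient of $x^{K-1}$ in (3) is therefore
$$\sum_{k=1}^K\|\bar{\mathbf w}_{i,k}-\bar{\mathbf w}_{j,k}\|^2=\|\bar{\mathbf w}_i-\bar{\mathbf w}_j\|^2 .$$
By (H2), the server obtains the real distances and the exact output $\mathbf y$ of multi-Krum.

**2) Robustness against Byzantine Adversaries.** Apply Lemma 1 to $\mathcal P$, with $\mathcal J$ consisting of honest users. Enlarging the sum from $\mathcal J$ to $\mathcal H$ gives, for every outcome and every $\mathbf c$,
$$\|\mathbf y-\mathbf c\|^2\le\frac{\lambda}{|\mathcal H|}\sum_{j\in\mathcal H}\|\mathbf u_j-\mathbf c\|^2. \tag{5}$$
The sum includes the updates that the dropouts would have used, so its index set does not depend on the samples. Since $\lambda\ge1$, the replacement output of Section II-B also satisfies (5).

Take $\mathbf c=\mathbf g$ and use (4). This gives $\mathbb E\|\mathbf y-\mathbf g\|^2\le\sin^2\gamma\,\|\mathbf g\|^2$, and the first condition of Definition 1 follows by Cauchy–Schwarz.

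Take $\mathbf c=0$ and raise (5) to the power $r/2\ge1$. Convexity gives $\mathbb E\|\mathbf y\|^r\le\lambda^{r/2}\,\mathbb E\|\mathbf u\|^r$, which implies the second condition.

The first of these estimates holds conditionally on the past, so it is (1). By (iii) and Jensen's inequality, $\|\nabla\mathfrak L(\mathbf w)\|^2\le A_2+B_2\|\mathbf w\|^2$. In (v), we have $\cos\theta>\sin\gamma$. Lemma 2 now gives almost sure convergence.

**3) Privacy Constraint.** Let $\mathcal T$ be the set of colluders. Put $\mathcal Z=\mathcal H\setminus\mathcal T$ and $W=(\bar{\mathbf w}_n)_{n\in\mathcal Z}$. Fix $\beta$, the dropout pattern, and the adversary's own data and randomness.

The adversary chooses the messages of all users outside $\mathcal Z$ from what it has seen so far. Its view consists of the shares addressed to $\mathcal T$, and possibly of either or both of the following:

- **(a)** the answers prescribed for all users in Steps 4 and 7, which give it the server's information, including $\mathcal U$;
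- **(b)** all commitments.

Fix a view $v$. It determines the messages of the users outside $\mathcal Z$. Under (a), assume that the conclusion of Lemma 3 holds, and fix dealings for these users. Call $W$ and $W'$ *equivalent* if:

- under (a), they give the same sum $\sum_{n\in\mathcal U}\bar{\mathbf w}_n$, and the same $\|\bar{\mathbf w}_i-\bar{\mathbf w}_j\|^2$ for each pair with an answer other than $\perp$;
- under (b), they give the same $\mathrm{Com}(\bar{\mathbf w}_{n,k})$ for all $n\in\mathcal Z$ and $k\in[K]$.

**Lemma 4.** *If $W$ and $W'$ are equivalent, then $\Pr(v\mid W)=\Pr(v\mid W')$.*

*Proof.* The polynomial $\phi(x)=\prod_{n\in\mathcal T}(x-\alpha_n)$ has $\phi(0)\ne0$, so it is invertible modulo $x^K$. For a vector polynomial $\mathbf f$ of degree less than $K$, put
$$S\mathbf f=\phi\cdot(\phi^{-1}\mathbf f\bmod x^K).$$
The map $S$ is linear and commutes with $h$. The polynomial $S\mathbf f$ has degree less than $K+T$, equals $\mathbf f$ modulo $x^K$, and vanishes at the colluders' points.

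*Shifting the masks.* For $n\in\mathcal Z$, let $\boldsymbol\Delta_{n,k}=\bar{\mathbf w}'_{n,k}-\bar{\mathbf w}_{n,k}$. Add $S\big(\sum_k\boldsymbol\Delta_{n,k}x^{k-1}\big)$ to $\mathbf F_n$, and add $S\big(\sum_k\boldsymbol\Delta_{n,k}x^{K-k}\big)$ to $\tilde{\mathbf F}_n$. For $K=1$, this is a single operation.

The shift turns $W$ into $W'$ and preserves the colluders' shares. Under (a), it preserves $\sum_{n\in\mathcal U}\mathbf F_n$ by linearity. Under (b), it preserves all commitments, because $h(\boldsymbol\Delta_{n,k})=0$ and $S$ commutes with $h$.

*Shifting the noise.* This step is needed only under (a). For each answered pair, the first shift changes the inner product in (3) by a polynomial $E_{ij}$ of degree at most $2(K+T-1)$. This polynomial vanishes at the colluders' points. It has no term in $x^{K-1}$, because the distance is unchanged.

If neither user lies in $\mathcal Z$, then $E_{ij}=0$. Otherwise let $i$ be the smaller member of the pair that lies in $\mathcal Z$, and subtract $E_{ij}$ from $N_i^{(j)}$. This restores $d_{ij}$.

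The diagonal entry $N_i^{(i)}$ enters no answer. Since $\beta\ne0$, we can add to it the linear combination of the $E_{ij}$ that restores $h(\mathbf N_i)$. The new $\mathbf N_i$ has the required form, the same commitments, and the same values at the colluders' points.

*Counting.* We have translated the masks by constants, and the noise by an amount that depends only on the masks. This is a bijection on the uniform randomness of $\mathcal Z$. If some randomness produces $v$ from $W$, then its image produces $v$ from $W'$. Indeed, by induction over the messages, the adversary has seen the same values, sends the same values, and is next shown the same values. Hence $\Pr(v\mid W)\le\Pr(v\mid W')$, and symmetry gives equality. ∎

With neither (a) nor (b), all inputs are equivalent. The colluders' shares are therefore independent of $W$.

With (a), the likelihood of a view is constant on the inputs with given distances and aggregate. By Bayes' rule, the view reveals nothing further about $W$. This proves the claim for the server, even when it joins the colluders.

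### B. Communication Loads

Since $a\le A$, the server reads at most $2K+2T-1+2A$ symbols for each of $\binom N2$ pairs, and at most $K+T+2A$ vectors of length $L/K$. The total is the stated $R_{\rm server}$, and it is attained when everyone follows the protocol.

Let $\chi=1$ for $K=1$ and $\chi=2$ otherwise. A user sends at most
$$(N-1)\Big(\frac{\chi L}K+N\Big)+\binom N2+\frac LK\le\frac{\chi N}KL+\frac{3N(N-1)}2$$
symbols, and $\chi N/K=\min(2N/K,N)$. It commits to $K$ blocks, $\chi T$ masks and $2K+2T-2$ noise vectors, which gives the stated number of group elements. This completes the proof of Theorem 1. ∎

### C. The Scope of the Assumptions

**Remark 3 (The variance condition).** For fixed $q$, hypothesis (iv) bounds $\|\nabla\mathfrak L\|$ away from zero. But for every $\epsilon>0$, the function $\mathfrak L(\mathbf w)+\epsilon\sqrt{1+\|\mathbf w\|^2}$ has a minimizer, and there $\|\nabla\mathfrak L\|<\epsilon$. So (i) and (iv) cannot both hold everywhere. Related obstructions are noted in [15], [16].

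The proof above does not depend on this contradiction, and its conclusions have content.

- Correctness, privacy and the loads use none of (i)–(v).
- Resilience holds at each model where (4) holds and the gradient is nonzero.
- The convergence proof allows $q$ to depend on the model, and then (4) can hold everywhere. For example, take $\mathfrak L=\|\mathbf w\|^2/2$ and $\mathbf G=(1\pm\epsilon)\mathbf w$ with a fair sign. Let $q=\lceil1/(\epsilon\|\mathbf w\|)\rceil$ for $\mathbf w\neq0$, and $q=1$ at the origin. The variance is at most $\epsilon^2(1+L/4)\|\mathbf w\|^2$, so (4) holds with $\gamma=\pi/4$ for small $\epsilon$.
- For fixed $q$, assume (4) only where $\|\nabla\mathfrak L\|>b$, for some $b>0$. Then almost surely some iterate has $\|\nabla\mathfrak L\|\le b$. This follows from Lemma 2, applied to the process that takes an exact gradient step whenever $\|\mathbf g_t\|\le b$.

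**Remark 4 (The broadcasts).** The commitments are deterministic, so anyone can use them to test a guess of a block. The list $\mathcal U$ also depends on the updates. Perfect privacy therefore cannot extend to the broadcasts. Lemma 4, with both (a) and (b), bounds what is lost: the server and the colluders together learn only the distances, the aggregate, and the $K$ block commitments of each user.

The hiding property proved in [1] is the weaker statement that a commitment is hard to invert. It holds when the first entry is uniform and independent of the others, since recovering $\mathbf v$ from $g^{v_1}\mathrm{Com}(0,v_2,v_3,\dots)$ then solves a discrete logarithm.

**Remark 5 (The size of the field).** Assumption (H2) must cover the Byzantine users, as it does in [1, Sec. V-D]. Suppose that all other updates are zero and one user shares $(\lceil\sqrt{3p/4}\,\rceil,0,\dots,0)$. For large $p$, its squared distances lie between $p/2$ and $p$, and the demapping of [1] reads them as negative. That user then has the lowest score and is selected. The scheme itself does not enforce (H2).

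## VI. Conclusion

We have proved the main theorem on ByzSecAgg from four elementary lemmas, with its original thresholds and loads and without quoting any result on Krum, stochastic gradient descent or ramp sharing. The same proof weakens the analytic hypotheses, handles selective cheating and false accusations, and gives privacy against the server and $T$ users acting together.
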